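\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PL}{\ensuremath{\mathcal{PL}}}
\newcommand{\PLSO}{\ensuremath{\mathcal{PLSO}}}
\newcommand{\SRIQ}{\ensuremath{\mathcal{SRIQ}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Km}{\mathcal{K}^-}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Op}{\mathcal{O}^+}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NC}{\mathsf{N_C}}
\newcommand{\func}{\mathsf{func}}
\newcommand{\range}{\mathsf{range}}
\newcommand{\disj}{\mathsf{disj}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\STS}{\mathsf{STS}}
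\newcommand{\PLR}{\mathsf{PLR}}
\newcommand{\PLRO}{\mathsf{PLR}^{\mathcal{O}}}
\newcommand{\true}{\mathtt{true}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\conj}{{\textstyle\bigsqcap}}

\title{A Direct Completeness Proof for Policy Reasoning\\
in \PL{} with Horn-\SRIQ{} Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the reasoner
$\PLRO$ of Bonatti, Ioffredo, Petrova, Sauro and Siahaan decides
subsumption in \PL, a fragment of OWL2 for checking compliance with
the GDPR. As in their theorem, the vocabulary is a Horn-\SRIQ{}
ontology, accessed as an oracle, that shares only concept names with
the \PL{} knowledge base and the query. The original proof builds a
canonical model of the oracle's answers, and then needs an
import-by-query theorem to reach a model of the ontology. We start
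from a model of the ontology and draw the rejected policy on it. This
is already a countermodel, and the import-by-query theorem for this
setting follows as a by-product. We also recover the result that
reasoning takes polynomial time, relative to the oracle, if each
disjunct on the left of the query has a bounded number of intervals.
Finally, we show that the one model-theoretic property used in the
proof is necessary for completeness.
\end{abstract}

\section{Introduction}

Under the European General Data Protection Regulation (GDPR), an
organization that processes personal data on the basis of consent has
to stay within what each data subject has allowed. The policy logic
\PL, developed in the project SPECIAL \cite{Bon18,BIPSS}, turns this
obligation into a subsumption test. One concept $C$ describes the
intended use of the data, another concept $D$ describes the consent,
and the use is compliant if $C\sqsubseteq D$ follows from the
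background knowledge. That knowledge consists of a \PL{} knowledge
base $\K$, which governs the attributes of policies, and an ontology
$\Or$, which defines the vocabulary of purposes, data categories, and
so on.

Since these tests must run in real time, Bonatti et al.\ \cite{BIPSS}
use a specialized reasoner, $\PLRO$. It normalizes $C$, splits its
intervals, and compares the result with $D$ structurally, consulting
$\Or$ only about concept names. Their main theorem
\cite[Theorem~5.14]{BIPSS} says that $\PLRO$ accepts exactly the
subsumptions entailed by $\K\cup\Or$, provided that $\Or$ is in
Horn-\SRIQ{} and shares only concept names with $\K$ and the query.

Its proof has two layers. A canonical model and four lemmas show that
the reasoner is complete with respect to the \emph{answers} of the
oracle. An import-by-query (IBQ) theorem, based on locality and on a
result of Cuenca Grau, Motik and Kazakov \cite{CMK09}, then shows that
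the answers can stand in for the ontology.

We show that one construction suffices. A normalized policy is a tree.
Take a model of the ontology that has a separate element for each node,
satisfying only the concept names that the node forces. The ontology
does not mention the roles of the policy, so we may define them to be
the edges of the tree. In the resulting model, the clauses of the
structural algorithm mirror the truth conditions of \PL{} concepts.

After the preliminaries in Section~\ref{sec:DL}, the paper is organized
as follows.
\begin{itemize}
\item Section~\ref{sec:reasoner} recalls \PL{} and $\PLRO$, and fixes
  the reading of three details in their original presentation.
\item Section~\ref{sec:proof} proves the theorem, under its original
  hypotheses, from two elementary lemmas. No result on IBQ reasoning or
  on \PL{} is assumed.
\item Section~\ref{sec:cons} derives tractability for boundedly many
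  intervals per disjunct, and the correctness of the oracle-free
  reasoner.
\item Section~\ref{sec:limits} shows that completeness in turn implies
  the conclusion of our lemma on oracles.
\end{itemize}
Earlier work is credited where it is used, and the proofs are compared
in Section~\ref{sec:related}.

\section{Preliminaries on Description Logics}
\label{sec:DL}

We use the standard syntax and semantics of description logics
\cite{handbook}. The set of concept names is $\NC$, and $\Sigma(\cdot)$
is the set of names occurring in an expression. An interpretation $\I$
interprets all names. A concrete property $f$ denotes a relation
$f^\I\subseteq\Delta^\I\times\mathbb{N}$, and the \emph{constraint}
$\exists f.[l,u]$ holds at $d$ if $(d,v)\in f^\I$ for some $v$ with
$l\le v\le u$. The axiom $\func(P)$ says that $P^\I$ is a partial
function, $\range(R,A)$ says that all $R$-successors are in $A^\I$, and
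$\disj$ says that its arguments are disjoint.

For a finite $X\subseteq\NC$, we write $\conj X$ for its conjunction,
with $\conj\emptyset=\top$. We call $X$ \emph{satisfiable} w.r.t.\ a
knowledge base $\Hk$ if $\Hk\not\models\conj X\sqsubseteq\bot$.

\subsection{The logic of the oracles}

A Horn-\SRIQ{} knowledge base has an ABox of concept and role
assertions, and a TBox of role inclusions
$R_1\circ\dots\circ R_n\sqsubseteq R$, role disjointness axioms, and
concept inclusions. As in \cite{BIPSS}, the latter are taken in the
normal form of \cite{ORS11}:
\[
\begin{array}{lll}
B_1\sqcap B_2\sqsubseteq B, & \exists R.B_1\sqsubseteq B, &
B_1\sqsubseteq\forall R.B,\\[2pt]
B_1\sqsubseteq\exists R.B, & B_1\sqsubseteq{\le}1\,S.B, &
B_1\sqsubseteq{\ge}n\,S.B.
\end{array}
\]
Here roles may be inverse, and each of $B,B_1,B_2$ is a concept name,
$\top$, $\bot$, or $\exists S.\mathsf{Self}$. Conversion to this form
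only introduces fresh names, and does not affect entailments over the
other symbols. The regularity and simplicity conditions on roles play
no part below.

\subsection{Products and disjoint unions}
\label{sec:closure}

We need two classical closure properties, and include their proofs.

The \emph{product} of a nonempty family of interpretations has the
Cartesian product as its domain, and an atom $A(x)$ or $R(x,y)$ holds
in it iff it holds in every coordinate. \emph{A product of models of a
Horn-\SRIQ{} TBox is a model of that TBox} (cf.\ \cite{Horn51,LPW11}).
Indeed, each axiom above has the form
$\forall\bar x\,(\varphi\to\exists\bar y\,\psi)$, where $\varphi$ is a
conjunction of atoms (possibly $\top$ or $\bot$), and $\psi$ is a
conjunction of such atoms, equalities and inequalities. If $\varphi$
holds in the product, then it holds in every coordinate. Choose
witnesses for $\psi$ in each coordinate; the tuples that they form
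satisfy $\psi$ in the product.

The \emph{disjoint union} puts copies of interpretations side by side,
with no role edges between them. Since \SRIQ{} constructors only follow
role edges, an element satisfies the same concepts in the union as in
its own component, and every role path stays in one component. Hence
\emph{a disjoint union of models of a \SRIQ{} TBox is a model of that
TBox}. It also satisfies an ABox, if the individual names are
interpreted as in one component that satisfies the ABox.

\section{Reasoning with \PL{} and Oracles}
\label{sec:reasoner}

The language and the algorithm in this section are those of
\cite{BIPSS}.

\begin{definition}[\PL{} and \PLSO]
A \emph{\PL{} knowledge base} is a finite set of axioms $\func(R)$,
$\func(f)$, $\range(R,A)$, $A\sqsubseteq B$ and $\disj(A,B)$, with $R$
a role name, $f$ a concrete property, and $A,B\in\NC$. \emph{Simple}
concepts are built from concept names, $\bot$ and constraints by means
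of $\sqcap$ and $\exists R$. A \emph{\PL{} concept} is a union of one
or more simple concepts, its \emph{disjuncts}.

The class \PLSO{} consists of the triples
$\langle\K,\Or,C\sqsubseteq D\rangle$ in which $\K$ is a \PL{}
knowledge base, $\Or$ is a Horn-\SRIQ{} knowledge base, $C$ and $D$ are
\PL{} concepts, and
$(\Sigma(\K)\cup\Sigma(C\sqsubseteq D))\cap\Sigma(\Or)\subseteq\NC$.
\end{definition}

Fix such a triple. Let $\Km$ consist of the functionality and range
axioms of $\K$, and put $\Op=\Or\cup(\K\setminus\Km)$. Then
$\K\cup\Or=\Km\cup\Op$, and $\Op$ is again in Horn-\SRIQ. The role
names and concrete properties of $\K$, $C$ and $D$ will be called
\emph{policy symbols}. The axioms moved to $\Op$ contain only concept
names, so
\begin{equation}
\label{eq:sep}
\text{no policy symbol occurs in }\Op.
\end{equation}
The oracle decides membership in $\pos(\Op)$, the set of inclusions
$\conj X\sqsubseteq\bigsqcup Y$ entailed by $\Op$, where $X,Y$ are
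finite sets of concept names and $\bigsqcup\emptyset=\bot$.

We view a simple concept $T$ as a tree, as in \cite{BKM99}. The root
carries the conjuncts of $T$ that are concept names, constraints or
$\bot$. For each conjunct $\exists R.T'$ it has an \emph{$R$-child},
the root of the tree of $T'$. We write $N(x)$ for the set of concept
names at a node $x$, and $T_x$ for the subconcept rooted at $x$.

The reasoner first rewrites $C$ with the rules of
Table~\ref{tab:rules}. A concept is \emph{normalized} if no rule
changes any of its subconcepts.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{rll}
\hline
1) & $\bot\sqcap G\leadsto\bot$ & \\
2) & $\exists R.\bot\leadsto\bot$ & \\
3) & $\exists f.[l,u]\leadsto\bot$ & if $l>u$\\
4) & $\exists R.F\sqcap\exists R.F'\sqcap G\leadsto
      \exists R.(F\sqcap F')\sqcap G$ & if $\func(R)\in\K$\\
5) & $\exists f.[l,u]\sqcap\exists f.[l',u']\sqcap G\leadsto{}$ & \\[-3pt]
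   & \qquad$\exists f.[\max(l,l'),\min(u,u')]\sqcap G$ &
     if $\func(f)\in\K$\\
6) & $\exists R.F\sqcap G\leadsto\exists R.(F\sqcap A)\sqcap G$ &
     if $\range(R,A)\in\K$ and\\[-3pt]
   & & $F$ has no conjunct $A$ or $\bot$\\
7) & $\conj X\sqcap G\leadsto\bot$ &
     if $\Op\models\conj X\sqsubseteq\bot$\\
\hline
\end{tabular}
\caption{The normalization rules. Conjunctions are read as sets, and
$G$ may be absent.}
\label{tab:rules}
\end{table}

If $T\neq\bot$ is simple and normalized, then the rules say directly
that, for all nodes $x$ of $T$:
\begin{itemize}
\item[(N1)] $x$ carries neither $\bot$ nor an empty interval
  (rules 1--3);
\item[(N2)] $x$ has at most one $R$-child if $\func(R)\in\K$, and at
  most one constraint on $f$ if $\func(f)\in\K$ (rules 4 and 5);
\item[(N3)] $A\in N(x)$ if $x$ is an $R$-child and $\range(R,A)\in\K$
  (rule 6);
\item[(N4)] $N(x)$ is satisfiable w.r.t.\ $\Op$ (rule 7).
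\end{itemize}

A normal form can be reached in polynomial time with the oracle. Visit
the tree of each disjunct from the root down, and at each node exhaust
rules 4 and 5, and then rule~6. Rules 4 and 5 remove an edge or a
constraint, rule~6 adds at most $|\K|$ names to a node, and none of
these steps enables one of the three rules at an ancestor. Then test
(N1) and (N4), with one query per node. If a test fails, rules 1--3 and
7 collapse the disjunct to $\bot$. Otherwise it is normalized. The
number of constraints never grows.

The second phase splits the intervals of the normalized concept $C'$.

\begin{definition}[Interval splitting]
For a constraint $\exists f.[l,u]$ of $C'$, let $p_1<\dots<p_r$ be the
endpoints of intervals of $D$ that lie in $[l,u]$, and let $p_0=l$ and
$p_{r+1}=u$. The \emph{pieces} of $[l,u]$ are
\[
[p_i,p_i]\quad(0\le i\le r+1)\qquad\text{and}\qquad
[p_i+1,p_{i+1}-1]\quad(0\le i\le r).
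\]
The concept $\mathit{split}_D(C')$ is the union of all simple concepts
obtained from a disjunct of $C'$ by replacing the interval of each
constraint with one of its pieces.
\end{definition}

The union of the pieces is $[l,u]$, and $\sqcap$ and $\exists R$
distribute over $\sqcup$. So $\mathit{split}_D(C')$ is equivalent to
$C'$. Some pieces may be empty; as in \cite{BIPSS}, they are not
removed.

\begin{definition}[The reasoner]
For simple concepts $E$ and $F$, the structural test
$\STS(E\sqsubseteq F)$ returns $\true$ exactly in the following cases:
\begin{itemize}
\item[(a)] $E=\bot$;
\item[(b)] $F\in\NC$ and $\Op\models\conj N(x)\sqsubseteq F$, where $x$
  is the root of $E$;
\item[(c)] $F=\exists f.[l',u']$, and $E$ has a conjunct
  $\exists f.[a,b]$ with $l'\le a$ and $b\le u'$;
\item[(d)] $F=\exists R.F'$, and $E$ has a conjunct $\exists R.E'$ with
  $\STS(E'\sqsubseteq F')=\true$;
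\item[(e)] $F=F'\sqcap F''$ and
  $\STS(E\sqsubseteq F')=\STS(E\sqsubseteq F'')=\true$.
\end{itemize}
The reasoner $\PLRO(\K,C\sqsubseteq D)$ rewrites $C$ to a normalized
concept $C'$. It returns $\true$ if every disjunct $E$ of
$\mathit{split}_D(C')$ satisfies $\STS(E\sqsubseteq D_j)=\true$ for
some disjunct $D_j$ of $D$, and $\false$ otherwise.
\end{definition}

\begin{remark}
We have fixed three details of \cite{BIPSS} in the way that its theorem
requires. First, rule~5 has a functionality condition. This is missing
from Table~4 of \cite{BIPSS}, but appears in its Table~3 and in
\cite{BIPS}. Second, an oracle query may have $X=\emptyset$, and may
contain names outside $\Sigma(\Op)$. Otherwise the reasoner would miss
the consequences of $\top\sqsubseteq A$, and even the tautology
$A\sqsubseteq A$. Such names are unconstrained, so they give the oracle
no extra power. Third, range axioms in $\K$ concern role names, as in
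rule~6, and not inverse roles.
\end{remark}

\section{Correctness and Completeness}

\subsection{The direct proof}
\label{sec:proof}

The first lemma supplies the elements of the countermodel. Say that an
element $d$ of an interpretation $\J$ is \emph{minimal for $X$} w.r.t.\
$\Hk$ if, for all $A\in\NC$,
\[
d\in A^\J \quad\text{iff}\quad \Hk\models\conj X\sqsubseteq A.
\]

\begin{lemma}
\label{lem:oracle}
Let $\Hk$ be a Horn-\SRIQ{} knowledge base, and let $X_1,\dots,X_k$
$(k\ge1)$ be finite sets of concept names, not necessarily different,
each satisfiable w.r.t.\ $\Hk$. Then $\Hk$ has a model with pairwise
distinct elements $d_1,\dots,d_k$ such that each $d_i$ is minimal for
$X_i$.
\end{lemma}

\begin{proof}
Fix $i$. For each $B\in\NC\cup\{\bot\}$ with
$\Hk\not\models\conj X_i\sqsubseteq B$, choose a model $\M_B$ of $\Hk$
and an element $e_B$ of it that satisfies $\conj X_i$ but not $B$. This
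family is nonempty, as $B=\bot$ qualifies. Let $\mathcal{P}_i$ be its
product, and let $d_i=(e_B)_B$. A name entailed by $\conj X_i$ holds at
every coordinate of $d_i$, and any other name $A$ fails at the
coordinate $e_A$. So $d_i$ is minimal for $X_i$.

Now take the disjoint union of $\mathcal{P}_1,\dots,\mathcal{P}_k$ and
one model of $\Hk$, in which the individual names are interpreted. By
Section~\ref{sec:closure}, this is a model of $\Hk$.
\end{proof}

The second lemma supplies the concrete values.

\begin{lemma}
\label{lem:sample}
Every piece $[a,b]$ of an interval $[l,u]$ of $C'$ has a \emph{sample}:
a number $v\in[l,u]$ such that, for all intervals $[l',u']$ of $D$, if
$v\in[l',u']$ then $l'\le a$ and $b\le u'$.
\end{lemma}

\begin{proof}
If the piece is $[p_i,p_i]$, or is $[p_i+1,p_{i+1}-1]$ and empty, take
$v=p_i$. Then $b\le v\le a$, and the claim follows. Any other piece is
nonempty and contains no endpoint of $D$. Take $v=a$; then $u'\ge a$
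forces $u'>b$.
\end{proof}

We can now prove the theorem. The equivalence of 1 and 3 is
\cite[Theorem~5.14]{BIPSS}, and that of 2 and 3 is the IBQ theorem
\cite[Theorem~5.6]{BIPSS}.

\begin{theorem}
\label{thm:main}
For all $\langle\K,\Or,C\sqsubseteq D\rangle\in\PLSO$, and whichever
normal form $C'$ the reasoner computes, the following are equivalent:
\begin{enumerate}
\item $\PLRO(\K,C\sqsubseteq D)=\true$;
\item $\Km\cup\pos(\Op)\models C\sqsubseteq D$;
\item $\K\cup\Or\models C\sqsubseteq D$.
\end{enumerate}
\end{theorem}

\begin{proof}
($1\Rightarrow2$) In the models of $\Km\cup\pos(\Op)$, every rewrite
rule preserves equivalence, so $C\equiv C'\equiv\mathit{split}_D(C')$.
In these models each of (a)--(e) is a valid inference of
$E\sqsubseteq F$. So, by induction on $F$, every inclusion accepted by
$\STS$ holds, and each disjunct of $\mathit{split}_D(C')$ is subsumed
by $D$.

($2\Rightarrow3$) Every model of $\K\cup\Or$ satisfies
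$\Km\cup\pos(\Op)$.

($3\Rightarrow1$) Suppose that the reasoner returns $\false$. Then some
disjunct $E$ of $\mathit{split}_D(C')$ fails the test $\STS$ against
every disjunct $D_j$ of $D$. By (a), $E\neq\bot$. So $E$ comes from a
normalized disjunct $T\neq\bot$ of $C'$, by choosing a piece for each
constraint. We regard $E$ and $T$ as the same tree with different
intervals.

By (N4) and Lemma~\ref{lem:oracle}, $\Op$ has a model $\J$ with a
separate element for each node $x$, minimal for $N(x)$. Identify each
node with its element. Obtain $\I$ from $\J$ by redefining the policy
symbols, and nothing else:
\begin{align*}
R^\I&=\{(x,y)\mid y\text{ is an $R$-child of }x\},\\
f^\I&=\{(x,v)\mid v\text{ is the sample of the piece chosen for a
 constraint on $f$ at }x\}.
\end{align*}

\emph{$\I$ is a model of $\K\cup\Or$.} It still satisfies $\Op$, by
(\ref{eq:sep}). It satisfies the functionality axioms by (N2), because
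different nodes are different elements. It satisfies the range axioms
by (N3), because each node $x$ satisfies the names in $N(x)$.

\emph{The root belongs to $C^\I$.} Each node $x$ satisfies $N(x)$, and
it satisfies its constraints in $T$, because samples lie in the
original intervals. So $x\in T_x^\I$ for all $x$, from the leaves up.
In particular, the root is in $T^\I\subseteq (C')^\I=C^\I$.

\emph{The root does not belong to $D^\I$.} By the choice of $E$, it is
enough to show that, for all nodes $x$ and all subconcepts $F$ of the
$D_j$,
\[
x\in F^\I\quad\text{implies}\quad\STS(E_x\sqsubseteq F)=\true.
\]
We use induction on $F$. The case $F=\bot$ is vacuous.
\begin{itemize}
\item If $F$ is a concept name, then
  $\Op\models\conj N(x)\sqsubseteq F$ by minimality, so (b) applies.
\item If $F=\exists f.[l',u']$, then $[l',u']$ contains the sample of
  the interval of some conjunct $\exists f.[a,b]$ of $E_x$. By
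  Lemma~\ref{lem:sample}, (c) applies.
\item If $F=\exists R.F'$, then some $R$-child $y$ of $x$ is in
  $(F')^\I$. By the induction hypothesis for $y$ and $F'$, (d) applies.
\item If $F=F'\sqcap F''$, then (e) applies, by the induction
  hypothesis.
\end{itemize}
Thus $\I$ witnesses $\K\cup\Or\not\models C\sqsubseteq D$.
\end{proof}

\subsection{Tractability and oracle-free reasoning}
\label{sec:cons}

The complexity classification in \cite[Theorem~5.17]{BIPSS} follows by
counting. We prove membership in the complexity class, and make no
claim about the exponent stated in \cite[Lemma~5.15]{BIPSS}.

\begin{corollary}
\label{cor:poly}
Fix $c\ge0$. The instances of \PLSO{} in which each disjunct of $C$ has
at most $c$ constraints can be decided in polynomial time with an
oracle for $\pos(\Op)$. In particular, they are in $\mathsf{P}$ for
every class of ontologies for which the queries to $\Op$ can be
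answered in polynomial time.
\end{corollary}

\begin{proof}
Normalization takes polynomial time and adds no constraints. An
interval has at most $2|D|+3$ pieces, so $\mathit{split}_D(C')$ has at
most $|C|(2|D|+3)^c$ disjuncts, each of polynomial size. A call
$\STS(E\sqsubseteq D_j)$ visits each pair of a node of $E$ and a
position in $D_j$ at most once. So $\PLRO$ runs in polynomial time, and
it is correct by Theorem~\ref{thm:main}.
\end{proof}

Policy validation is the case $D=\bot$ of Theorem~\ref{thm:main}: $C$
is unsatisfiable w.r.t.\ $\K\cup\Or$ iff all its disjuncts normalize to
$\bot$.

The oracle-free reasoner $\PLR$ of \cite{BIPSS} replaces the oracle by
two reachability tests. Let $X^\uparrow$ be the set of names reachable
from $X$ in zero or more steps along the axioms $A\sqsubseteq B$ of
$\K$. Then $\PLR$ applies rule~7 when $X^\uparrow$ contains both
arguments of a disjointness axiom, and applies (b) when
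$F\in N(x)^\uparrow$.

\begin{corollary}
$\PLR$ decides whether $\K\models C\sqsubseteq D$, for all \PL{}
knowledge bases and concepts. The problem is in $\mathsf{coNP}$, and it
is in $\mathsf{P}$ if the number of constraints in each disjunct of $C$
is bounded by a constant.
\end{corollary}

\begin{proof}
Let $\Or=\emptyset$. If $X^\uparrow$ contains both arguments of a
disjointness axiom, then $X$ is unsatisfiable w.r.t.\ $\Op$. Otherwise,
a single element that satisfies exactly the names in $X^\uparrow$ is a
model of $\Op$. Then $X$ is satisfiable, and $\conj X$ entails exactly
these names. By (N4), clause (b) is only needed for satisfiable sets.
So $\PLR$ coincides with $\PLR^\emptyset$, and Theorem~\ref{thm:main}
and Corollary~\ref{cor:poly} apply. In general, a negative answer is
certified by one disjunct of $\mathit{split}_D(C')$ that fails against
every $D_j$; this can be guessed and checked in polynomial time.
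\end{proof}

\subsection{Related completeness proofs}
\label{sec:related}

The closest earlier argument is that of \cite[Section~5]{BIPSS}, which
is also outlined in \cite{BIPS} and extends the oracle-free proof of
\cite{Bon18}. It defines a canonical model of $\Km\cup\pos(\Op)$ by
recursion. Lemmas~5.10--5.13 of \cite{BIPSS} show that this is a model,
that it characterizes entailment, that unions on the right can be
treated one disjunct at a time, and that $\STS$ evaluates concepts in
it. The step from $\pos(\Op)$ to $\Op$ needs a second construction
(Lemma~5.5 and Theorem~5.6 there). This attaches a model of the
ontology to every element, uses locality to extend the attached models
to the remaining symbols, and proves a transfer property for all
subconcepts. Most of that last induction is taken from
\cite[Lemma~1]{CMK09}.

Our proof owes an idea to each layer. The use of the policy tree as a
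countermodel comes from \cite{Bon18,BIPSS}, and has a precedent in the
description trees of \cite{BKM99}. Giving each element its own model of
the ontology comes from \cite{CMK09}; disjoint unions play a similar
role in fusions of description logics \cite{BLSW02}.
Lemma~\ref{lem:oracle} combines two classical closure properties.

What we change is the order of the construction. The model of the
ontology comes first and the edges of the policy are added last, so
there is no intermediate model to repair. Locality and the transfer
property are no longer needed, and neither is a separate lemma on
unions, because one element refutes all disjuncts of $D$. Samples
replace interval safety, and also cover the empty pieces, which are not
normalized concepts. The IBQ results of \cite{CMK09,CM12} apply to much
more expressive main knowledge bases, and we do not reprove them in
that generality.

\subsection{On the restrictions posed on oracles}
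\label{sec:limits}

The proof of Theorem~\ref{thm:main} uses the logic of $\Or$ only
through Lemma~\ref{lem:oracle}. The conclusion of that lemma can fail
with disjunction: if $A\sqsubseteq B\sqcup B'$ is the only axiom, then
no element of a model is minimal for $\{A\}$. It can also fail with
nominals: under $A\sqsubseteq\{a\}$, no two elements are. Both features
are excluded in \cite[Section~5.5]{BIPSS} on the basis of negative
results. For the reasoner $\PLRO$, the conclusion of the lemma is
exactly what completeness requires.

\begin{proposition}
Let $\K$ be a \PL{} knowledge base, and let $\Or$ be any
$\mathcal{SROIQ}$ knowledge base that shares only concept names with
$\K$. Then $\PLRO$ accepts all the \PL{} subsumptions that are entailed
by $\K\cup\Or$ and share only concept names with $\Or$ iff the
conclusion of Lemma~\ref{lem:oracle} holds for $\Hk=\Op$ and all
satisfiable $X_1,\dots,X_k$.
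\end{proposition}

\begin{proof}
The ``if'' part is the proof of ($3\Rightarrow1$) above. For the
converse, let $\Gamma$ be the set of concept names occurring in $\Op$
or in some $X_i$. With fresh role names $R_i$ and fresh concept names
$B_i$, put
\[
C=\bigsqcap_{i=1}^k\exists R_i.(B_i\sqcap\conj X_i).
\]
Let $D$ be the union of $\bot$, the concepts $\exists R_i.B_j$ with
$i\neq j$, and the concepts $\exists R_i.A$ with $A\in\Gamma$ and
$\Op\not\models\conj X_i\sqsubseteq A$. Since the new symbols are fresh
and the $X_i$ are satisfiable, $C$ is normalized and $\STS$ rejects it
against every disjunct of $D$. By completeness, some model of
$\K\cup\Or$ has an element in $C$ but not in $D$. Let $d_i$ be an
$R_i$-successor of it in $B_i\sqcap\conj X_i$. Then $d_i$ is not in
$B_j$ for $j\neq i$, so the $d_i$ are distinct. Among the names in
$\Gamma$, $d_i$ satisfies exactly those entailed by $\conj X_i$. No
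name outside $\Gamma$ is entailed by $\conj X_i$, and making all such
names empty leaves a model of $\Op$. In it, each $d_i$ is minimal for
$X_i$.
\end{proof}

\section{Conclusions}

We have proved that $\PLRO$ is correct and complete for Horn-\SRIQ{}
oracles that share only concept names with the main knowledge base and
the query. The argument uses one countermodel, obtained by drawing a
policy tree on a model of the ontology. The IBQ theorem for \PLSO,
previously an ingredient of the proof, is one of its consequences.

\PL{} has since been studied with negation \cite{BS21} and with sticky
policies \cite{BS22}. We have not examined whether the same
construction shortens the proofs for those extensions. It does not
apply as it stands when roles are shared with the oracle, since
redefining the policy symbols could then falsify the ontology.

\end{document}
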